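# Inverse Optimisation with Hidden Constraints: Recovering a Linear Programme from Gibbs Decisions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Statistical inverse optimisation usually assumes that the analyst knows the constraints under which decisions were made. We remove that requirement for decisions drawn independently from a Gibbs law on one fixed, unknown polyhedron in $\mathbb R^d$ with at most $m$ constraints. For an unknown linear cost, we recover to accuracy $\varepsilon$ both the cost divided by the temperature and a feasible region with $O(m\log(d/\varepsilon))$ constraints. The algorithm uses $\exp(\operatorname{polylog}(dm/\varepsilon))$ decisions and arithmetic operations, with no condition on the temperature or on the position of the facets. For an arbitrary unknown convex cost, the region is recovered in relative Gibbs measure at the same expense, though with a longer description. In particular, every polytope with polynomially many facets can be learned from uniform random points in quasi-polynomial time. For convex costs we also show that no statistical query algorithm achieves polynomial complexity.

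**Keywords:** inverse optimisation; hidden constraints; bounded rationality; learning polytopes; cumulant tensors; log-concave measures

## 1. Introduction

Consider a planner who sets the blend at a refinery every morning. The quantities are logged, but the rules behind them are not. Some come from pipe capacities, some from contracts, and some from an incident that only the planner remembers. When an ingredient is used sparingly, an analyst cannot tell at a glance whether it is expensive or whether an unrecorded rule limits it.

Behera [1] models such an agent by a Gibbs law, in which the density of a feasible decision decays exponentially with its cost, and develops posterior inference for the cost. Besides the decisions, that method needs the feasible region in force. If a constraint is missing from the record, the likelihood attributes its effect to the objective.

The Gibbs model also suggests a remedy. An exact optimiser reveals one point of the feasible region, whereas a boundedly rational agent visits all of it. Costs tilt the density and constraints cut it off, so the two are distinguishable in principle. We ask whether they can be separated efficiently in high dimension.

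### The Gap This Paper Closes

With zero cost, the question is whether a polytope can be learned from uniform random points. Efficient algorithms exist for parallelepipeds [8] and simplices [9]. For a general polytope with polynomially many facets, we know of no earlier algorithm that is subexponential in the dimension. Methods for unknown truncation [15,16] need a reference law that gives the region substantial mass, and no such law is available here.

Our results assume independent decisions from an exact Gibbs law on a single polyhedron with at most $m$ constraints. "Quasi-polynomial" means $\exp(\operatorname{polylog}(dm/\varepsilon))$, and it bounds both the number of decisions and the number of operations.

- (i) For any unknown convex cost, we recover the feasible region to relative error $\varepsilon$ in Gibbs measure at quasi-polynomial expense (Theorem 2).
- (ii) For a linear cost, we also recover the cost divided by the temperature, and reduce the region to $O(m\log(d/\varepsilon))$ constraints (Theorem 3).
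- (iii) We obtain quasi-polynomial algorithms for learning polytopes from uniform points, and for learning intersections of halfspaces from positive examples under any log-concave density (Corollary 1).
- (iv) In the setting of (i), statistical query algorithms need superpolynomial complexity even for one constraint (Proposition 1).

**Table 1.** Algorithms for recovering a hidden region.

| Approach | Data | Hidden region | Expense |
|---|---|---|---|
| [8], [9] | uniform points | parallelepiped, simplex | polynomial |
| [13] | labelled Gaussian points | $m$ halfspaces | $d^{\log m\cdot\operatorname{poly}(1/\varepsilon)}$ |
| [14] | labelled log-concave points | $m$ halfspaces | exponential in $m$ |
| [15] | Gaussian points in a region of mass $\alpha$ | $m$ halfspaces | $d^{\log m\cdot\operatorname{poly}(1/(\alpha\varepsilon))}$ |
| This paper | points in the region, any unknown log-concave weight | $m$ halfspaces | $\exp(\operatorname{polylog}(dm/\varepsilon))$ |

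Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 their cost. Sections 7 and 8 discuss the results. All proofs are in Appendix A.

## 2. Related Work and Positioning

### 2.1. Inverse Optimisation

Classical inverse optimisation finds a cost that makes a given point optimal [2]. Later work allows noisy decisions [3], and the Bayesian treatments [1,4] quantify uncertainty about the cost on a known feasible region. Another line imputes constraints that rationalise observed solutions [5–7]. Our aim is a statistical and computational guarantee of recovering the region that generated the data.

### 2.2. Learning Convex Sets and Truncated Distributions

Frieze, Jerrum and Kannan [8] learned parallelepipeds from uniform points. Anderson, Goyal and Rademacher [9] answered their question about simplices. Both methods depend on a product structure.

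Some limit on the number of facets is necessary. A general convex body cannot be learned from polynomially many points [10], and in fact requires exponentially many [11]. Even its volume requires superpolynomially many [12].

Intersections of halfspaces can be learned under a Gaussian law by polynomial approximation [13], with degree polynomial in $1/\varepsilon$. Vempala [14] handles log-concave laws at a cost exponential in the number of halfspaces. Polynomial approximation also underlies estimation under unknown truncation [15,16], where the surviving mass must be bounded below. That condition fails in our setting: a law close to uniform on a cube arises from a Gaussian only by truncating to a set of exponentially small mass. Recent moment methods [17,18] give faster estimation of Gaussian parameters for structured truncation sets.

### 2.3. Sources of the Tools

Lemma 1 belongs to the classical theory linking small cumulants to Gaussian tails [19]. Lemma 2 iterates a Poincaré inequality, as in [20]. Cumulant bounds of this kind are central to the recent proof of the Kannan–Lovász–Simonovits conjecture [21], where the implication runs in the difficult direction. Klartag's earlier logarithmic bound [22] suffices here.

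Gaussian contraction is familiar from tensor decomposition [23,24], and localising near a current hypothesis from halfspace learning [25]. The pruning step is greedy set cover [26]. The final estimator is score matching weighted by distance to the boundary [27].

The new step is to apply these tools to the *error* in a guessed constraint. On a suitable cap of the data, that error is itself the normal of a valid inequality. High-order cumulants therefore detect it, however small it is and however many other constraints are present.

## 3. Problem Setting

Let $d\ge2$ and $m\ge1$. The feasible region $K\subseteq\mathbb R^d$ is an intersection of at most $m$ halfspaces $\langle a_j,x\rangle\le b_j$ with $|a_j|=1$. The analyst knows only $d$ and $m$.

**Assumption 1 (Gibbs decisions).** *The decisions are independent draws from*
$$
\mu(dx)=Z^{-1}e^{-f(x)}\mathbf 1_K(x)\,dx,\qquad 0<Z=\int_Ke^{-f}<\infty, \tag{1}
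$$
*where $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is an unknown convex function.*

**Assumption 2 (Linear cost).** *$f(x)=\langle\beta,x\rangle$, where $\beta=c/\tau$ for a cost vector $c$ and a temperature $\tau>0$.*

Together these give the model of [1] in a single context, whose law we write $\mu_{K,\beta}$. As observed there, only the ratio $c/\tau$ is identifiable.

Errors in the region are measured by
$$
\omega(A)=Z^{-1}\int_Ae^{-f(x)}\,dx .
$$
Thus $\omega(K)=1$, and $\omega(K\triangle\widehat K)$ counts both feasible decisions wrongly excluded and infeasible decisions wrongly admitted. Errors in the objective are measured by $\|u\|_S^2=u^\top Su$, where $S=\operatorname{Cov}\mu$ is the Fisher information for $\beta$. Both losses are affine invariant.

The law $\mu$ is log-concave. We say that it is in *standard position* if its mean has norm at most $1/20$ and $\frac12I\preceq S\preceq2I$.

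For a law $\nu$, the cumulant tensor $\kappa_k$ is the $k$th derivative at zero of $\Lambda(y)=\log\mathbb E_\nu e^{\langle y,X\rangle}$. For a symmetric tensor $\kappa$, we write $\kappa[u]$ for its contraction with $u$ in one slot, $\kappa(w^k)$ for its value at $(w,\dots,w)$, and $\|\kappa\|$ for the Euclidean norm of its entries. The letter $C$ denotes absolute constants.

## 4. The Recovery Procedure

### 4.1. Random Contraction of a Tensor

Let $\kappa$ be symmetric of order $k\ge3$. For $I\in\{1,\dots,d\}^{k-2}$, let $A_I$ be the symmetric matrix obtained by fixing $k-2$ indices to $I$. Put $q=2\lceil\log d\rceil$ and $J=q(k-2)+2$. Let $T$ be the symmetrisation of the order $J$ tensor with entries $(A_{I_1}\cdots A_{I_q})_{ij}$. The *random contraction* of $\kappa$ is
$$
v=T(g_1,\dots,g_{J-1},\cdot)\in\mathbb R^d, \tag{2}
$$
where the $g_i$ are independent standard Gaussian vectors.

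### 4.2. Searching for One Constraint

Fix $0<\delta\le1/10$ and a large absolute constant $C_0$. Set
$$
\begin{gathered}
\ell=\log(d/\delta),\qquad h=\lceil3\ell\rceil,\qquad \lambda=\frac1{C_0h},\qquad r=\frac{C_0\ell}{\sqrt\lambda},\qquad D=\lfloor11r^2\rfloor,\\
\eta=\frac{\sqrt{\lambda/8}}{30r},\qquad \varsigma=C_0\ell^{3/2},\qquad \theta=\frac{\eta}{2\varsigma},\qquad \rho=\frac{\theta^3}4 .
\end{gathered} \tag{3}
$$
Then $D\asymp\ell^3$, $\theta\asymp\ell^{-7/2}$ and $\rho^{-2}\asymp\ell^{21}$. Let $N=\lceil\exp(C_1\ell^4)\rceil$, where $C_1$ is sufficiently large in terms of $C_0$. Every draw below is fresh.

**Algorithm 1** Random search for a constraint

**Require:** decisions from a log-concave $\mu$ in standard position; resolution $\delta$

1. Set $z\leftarrow0$ and $\Delta\leftarrow1$. Repeat lines 2–5 while $\Delta>\delta$, then return $z$.
2. Draw one decision $x^0$ and form the cap $U=\{x:\langle z,x\rangle\ge\langle z,x^0\rangle\}$.
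3. Draw $\lceil8N/\delta^2\rceil$ decisions. Compute the empirical cumulant tensors $\hat\kappa_2,\dots,\hat\kappa_D$ of the first $N$ that lie in $U$. If there are fewer than $N$, set $v=0$ and go to line 5.
4. Choose $k$ uniformly from $\{2,\dots,D\}$. If $k=2$, let $v$ be a uniformly chosen member of an orthonormal eigenbasis of $\hat\kappa_2$. Otherwise let $v$ be the random contraction of $\hat\kappa_k$. Normalise $v$ unless it is zero.
5. Choose $\chi$ uniformly from $\{-1,0,1\}$. Set $z\leftarrow z+\chi\rho\Delta v/2$ and $\Delta\leftarrow\Delta\sqrt{1-\rho^2/4}$.

### 4.3. Assembling the Region and the Objective

Most runs of Algorithm 1 return nothing useful. This is harmless, because each output is turned into an inequality that almost all decisions satisfy. The counts $M,n_1,n_2,n_3$ below are fixed in Appendices A.6 and A.7.

**Algorithm 2** Recovery of the programme

**Require:** decisions from $\mu$; the bound $m$; working accuracy $\varepsilon_1\in(0,1/2]$

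1. Centre and whiten using $Cd^2$ decisions. Set $R_0=4+2\log(10d/\varepsilon_1)$, $Q=[-R_0,R_0]^d$, $R=\sqrt d\,R_0$ and $\delta=\varepsilon_1/(40mR)$.
2. Run Algorithm 1 independently $M$ times, and let $\mathcal L$ be the list of nonzero outputs.
3. Draw $n_1$ decisions. For $z\in\mathcal L$, let $H_z=\{x:\langle z,x\rangle\le\max_{x_i\in Q}\langle z,x_i\rangle\}$. Set $\widehat K=Q\cap\bigcap_{z\in\mathcal L}H_z$. For a general convex cost, stop here.
4. Put $s=1/(2d+2\sqrt{2d}\,R)$. Draw $n_2$ decisions and multiply each by $1+s$. Starting from $Q$, intersect $m'=\lceil m\log(1/\varepsilon_1)\rceil$ times with the halfspace $H_z$ that removes the most remaining points. Call the result $\widetilde K$.
5. Let $\phi(x)=\operatorname{dist}(x,\mathbb R^d\setminus\widetilde K)$. Draw $n_3$ decisions and set $\hat\beta=\sum_i\nabla\phi(x_i)\big/\sum_i\phi(x_i)$.

Outputs are mapped back to the original coordinates. The estimate in line 5 is the average inward normal of the nearest constraint divided by the average distance to it.

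## 5. Theoretical Analysis

### 5.1. What Cumulants Reveal

A hard limit forces some cumulant to be large, because a Gaussian variable respects no such limit.

**Lemma 1 (Signature of a constraint).** *Let $\xi$ have mean zero, variance one and finite moments of all orders. If $\xi\le r$ almost surely, with $r\ge1$, then $|\kappa_k(\xi)|>k!\,(30r)^{-k}$ for some $3\le k\le11r^2$.*

Log-concavity keeps the rest of the tensor from drowning this signal.

**Lemma 2 (Size of the cumulant tensors).** *Let $\nu$ be log-concave, with $\operatorname{Var}_\nu P\le\varsigma^2\,\mathbb E_\nu|\nabla P|^2$ for all polynomials $P$. Then $\|\kappa_k[u]\|\le(k-1)!\,\varsigma^k|u|$ for all $k\ge2$ and $u\in\mathbb R^d$.*

The tensor has $d^k$ entries, yet no power of $d$ appears in this bound. That is why random contraction works.

**Lemma 3 (From a tensor to a direction).** *Let $\kappa$ be symmetric of order $k\ge3$ and let $w$ be a unit vector. Suppose that $\|\kappa[u]\|\le B|u|$ for all $u$ and that $|\kappa(w^k)|\ge B\theta^k$, where $B>0$ and $0<\theta\le1$. Then the random contraction (2) satisfies*
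$$
\mathbb P\big(|\langle v,w\rangle|>\theta^3|v|/4\big)\ge\exp(-CJ\theta^{-6}).
$$

### 5.2. Finding a Binding Constraint

Call a unit vector $a$ *$\delta$-binding* for $\mu$ if, for some $b$,
$$
\mu(\langle a,x\rangle\le b)=1\qquad\text{and}\qquad\mu(\langle a,x\rangle\ge b-\delta)\ge\delta^2. \tag{4}
$$

**Theorem 1 (Constraint search).** *Let $\mu$ be log-concave and in standard position, let $0<\delta\le1/10$, and put $\ell=\log(d/\delta)$. For every $\delta$-binding $a$, the output of Algorithm 1 satisfies*
$$
\mathbb P(|z-a|\le\delta)\ge\exp(-C\ell^{47}).
$$

The proof is in Appendix A.5. On the cap $U$, the value $\langle z,x\rangle$ is nearly as large as $b$, while $\langle a,x\rangle\le b$. Hence $\langle a-z,x\rangle$ is at most a logarithmic multiple of $|a-z|$. Either the capped law is thin in the direction $a-z$, and its covariance detects that direction, or Lemmas 1–3 detect it. In both cases the error can be reduced by a factor that does not depend on its current size.

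### 5.3. Recovery of the Region and the Objective

**Theorem 2 (Recovery of the region).** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$, lines 1–3 of Algorithm 2 with $\varepsilon_1=\varepsilon$ return a polytope $\widehat K$ such that*
$$
\omega(K\triangle\widehat K)\le\varepsilon
$$
*with probability at least $0.9$. The numbers of decisions, operations and constraints of $\widehat K$ are at most $\exp(C\log^{47}(dm/\varepsilon))$.*

The proof is in Appendix A.6. Repeated search finds all the binding constraints. Log-concavity then shows that the remaining constraints, which are rarely approached from inside, hide little mass outside.

**Theorem 3 (Recovery of the linear programme).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2]$, Algorithm 2 with $\varepsilon_1=(\varepsilon/d)^{10}/C$ returns a vector $\hat\beta$ and a polytope $\widetilde K$ with at most $Cm\log(d/\varepsilon)$ constraints. With probability at least $0.9$,*
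$$
\|\hat\beta-\beta\|_S\le\varepsilon,\qquad\omega(K\triangle\widetilde K)\le\varepsilon,\qquad d_{\mathrm{TV}}(\mu_{\widetilde K,\hat\beta},\,\mu_{K,\beta})\le\varepsilon .
$$
*The numbers of decisions and operations are at most $\exp(C\log^{47}(dm/\varepsilon))$.*

The proof is in Appendix A.7. Taking $\beta=0$ in Theorem 3, and taking $e^{-f}$ to be a probability density in Theorem 2, gives the following.

**Corollary 1 (Learning polytopes and intersections of halfspaces).** *With $\exp(C\log^{47}(dm/\varepsilon))$ samples and operations, and with probability at least $0.9$:*

*(a) uniform points from a $d$-dimensional polytope $K$ with at most $m$ facets yield a polytope $\widetilde K$ with $O(m\log(d/\varepsilon))$ facets and $\operatorname{vol}(K\triangle\widetilde K)\le\varepsilon\operatorname{vol}(K)$;*

*(b) if $\nu$ has an unknown log-concave density and $K$ is an intersection of $m$ halfspaces with $\nu(K)>0$, samples from $\nu(\cdot\mid K)$ yield a polytope $\widehat K$ with $\nu(K\triangle\widehat K)\le\varepsilon\,\nu(K)$.*

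### 5.4. A Limit on Further Improvement

A statistical query algorithm sees $\mu$ only through expectations of functions $\mathbb R^d\to[-1,1]$ of its choice. Each answer may be wrong by an arbitrary amount within a stated tolerance.

**Proposition 1 (No polynomial statistical query algorithm).** *Let $m=1$, $\varepsilon=1/d$ and $L=d^{\log d/(C\log\log d)}$. For large $d$, no statistical query algorithm with at most $L$ queries, each of tolerance at least $1/L$, achieves $\omega(K\triangle\widehat K)\le\varepsilon$ with probability $0.9$ on every instance of Assumption 1.*

The proof, in Appendix A.8, uses a nonlinear cost to mask the low-order moments of the constraint. It therefore limits Theorem 2 and says nothing about Theorem 3.

## 6. Computational Complexity

We count real arithmetic operations. A Gaussian draw has unit cost, and a symmetric eigendecomposition costs $O(d^3)$.

One iteration of Algorithm 1 uses $\exp(C\ell^4)$ decisions. Its largest tensor has order $J\le C\ell^4$, so it can be formed, symmetrised and contracted directly in $\exp(C\ell^5)$ operations. There are at most $C\rho^{-2}\ell\le C\ell^{22}$ iterations.

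In Algorithm 2 we have $\ell\le C\log(dm/\varepsilon)$, and the search is repeated $M\le\exp(C\ell^{47})$ times. The remaining steps are polynomial in $M$, $d$, $m$ and $1/\varepsilon$. This gives the resource bounds in Theorems 2 and 3.

## 7. Discussion

### 7.1. Merits

The guarantees cover degenerate vertices, nearly parallel facets, more facets than dimensions, and every temperature. The exponent depends only polylogarithmically on $1/\varepsilon$, so inverse polynomial accuracy remains quasi-polynomial. This accuracy is what allows the objective to be read off from the estimated boundary.

### 7.2. Limitations

The exponent 47 has not been optimised, and the algorithm is not practical as stated. The number of decisions, as well as the running time, is quasi-polynomial. The region is the same for all decisions, and the Gibbs law is assumed exact.

### 7.3. Directions for Future Work

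The main open question is whether linear costs admit a polynomial algorithm. It would also be useful to treat right-hand sides that vary with an observed context, and to tolerate occasional infeasible records.

## 8. Conclusions

For independent Gibbs decisions on a fixed polyhedron, the constraints need not be supplied to inverse optimisation. They can be recovered from the decisions at quasi-polynomial expense, and for a linear cost so can the objective up to the temperature. The same argument learns a general polytope from uniform points in time quasi-polynomial in its dimension and number of facets.

## Appendix A. Proofs

### Appendix A.1. Standard Facts

We use the following published results.

- **(F1)** [28] Marginals of log-concave densities are log-concave. In particular, if $\omega$ has a log-concave density and $\{(x,t):x\in K_t\}$ is convex, then $t\mapsto\omega(K_t)$ is log-concave.
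- **(F2)** [29, Section 5] A real log-concave $\xi$ with mean zero and variance one has density at most $1$, and satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$.
- **(F3)** [29, Section 5] A log-concave density on $\mathbb R^h$ with identity covariance is at most $2^{8h}h^{h/2}$.
- **(F4)** [22] A log-concave law $\nu$ on $\mathbb R^d$, $d\ge2$, satisfies $\operatorname{Var}_\nu P\le C\log d\,\|\operatorname{Cov}\nu\|_{\mathrm{op}}\,\mathbb E_\nu|\nabla P|^2$.
- **(F5)** [30] If $X$ has a log-concave density $p$ on $\mathbb R^d$, then $\operatorname{Var}\log p(X)\le d$.
- **(F6)** [31, Chapter 5] A polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\mathbb EP^4\le9^j(\mathbb EP^2)^2$.

In coordinates where $\mu$ has mean zero and identity covariance, (F2) bounds the fourth moments of the coordinates. The empirical mean and covariance of $n$ draws therefore have expected squared error at most $Cd^2/n$. By Markov's inequality, line 1 of Algorithm 2 achieves standard position with probability $0.99$.

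In standard position, (F2) gives three properties for every unit vector $u$.

- **(P1)** $\mu(|\langle u,x\rangle|>t)\le e^{2-t/2}$.
- **(P2)** The density of $\langle u,X\rangle$ is at most $\sqrt2$.
- **(P3)** If $\mu(\langle u,x\rangle\le b)\ge0.9$, then $b\ge1/10$. Otherwise the complement would have mass at least $1/e-0.15\sqrt2>0.1$.

### Appendix A.2. The Signature of a Constraint

**Proof of Lemma 1.** Let $\gamma$ be the standard Gaussian law, and let $\mathsf H_i$ be its orthonormal Hermite polynomials. Norms in this proof are in $L^2(\gamma)$. Recall that
$$
x\mathsf H_i=\sqrt{i+1}\,\mathsf H_{i+1}+\sqrt i\,\mathsf H_{i-1},\qquad \mathsf H_i'=\sqrt i\,\mathsf H_{i-1}.
$$
Put $j=\lceil4r^2\rceil$, $p=(\mathsf H_j+\mathsf H_{j-1})/\sqrt2$ and $P=(x-r)p^2$. The degree of $P$ is $n=2j+1\le11r^2$. We have $\mathbb EP(\xi)\le0$, whereas
$$
\mathbb E_\gamma P=\sqrt j-r\ge\sqrt j/2 .
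$$

Define $B_i$ by the formal identity $\sum_iB_it^i=\exp\big(\sum_{k\ge3}\kappa_kt^k/k!\big)$. The formal moment generating function of $\xi$ is $e^{t^2/2}\sum_iB_it^i$. Comparing coefficients on monomials and using linearity gives
$$
\mathbb EP(\xi)=\mathbb E_\gamma P+\sum_{i=3}^nB_i\,\mathbb E_\gamma P^{(i)}. \tag{5}
$$

Suppose that $|\kappa_k|\le k!\,(30r)^{-k}$ for all $3\le k\le n$. For $i\le n$, $|B_i|$ is then at most the coefficient of $t^i$ in $\exp\big(\sum_{k\ge3}(t/30r)^k\big)$. Evaluating this series at $t=15r$ gives $|B_i|\le e^{1/4}(15r)^{-i}$.

Next, $\|p\|=1$ and $\|(x-r)p\|\le2\sqrt{j+1}+r\le3\sqrt j$. On polynomials of degree at most $j+1$, differentiation has norm $\sqrt{j+1}$. The Leibniz rule and Cauchy–Schwarz yield
$$
|\mathbb E_\gamma P^{(i)}|\le3\sqrt j\,(2\sqrt{j+1})^i\le3\sqrt j\,(5r)^i,
$$
because $j+1\le6r^2$. The sum in (5) is therefore at most $3e^{1/4}\sqrt j\sum_{i\ge3}3^{-i}<\sqrt j/4$ in absolute value. Hence $\mathbb EP(\xi)>0$, a contradiction. $\square$

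### Appendix A.3. The Size of the Cumulant Tensors

**Proof of Lemma 2.** For a symmetric tensor $W$ of order $j$, define the Appell polynomial
$$
P_W(x)=\Big\langle W,\ \nabla_y^{\,j}\,e^{\langle y,x\rangle-\Lambda(y)}\big|_{y=0}\Big\rangle .
$$
A log-concave law has exponential moments near zero, so we may differentiate under the expectation. Since $\mathbb E_\nu e^{\langle y,X\rangle-\Lambda(y)}=1$, we have $\mathbb E_\nu P_W=0$ for $j\ge1$.

Differentiating the exponential in $x_i$ multiplies it by $y_i$, so $\partial_iP_W=jP_{W[e_i]}$. The Poincaré inequality gives
$$
\mathbb EP_W^2\le\varsigma^2j^2\sum_i\mathbb EP_{W[e_i]}^2 .
$$
As $\sum_i\|W[e_i]\|^2=\|W\|^2$, induction from $j=0$ shows that $\mathbb EP_W^2\le(j!\,\varsigma^j)^2\|W\|^2$.

Now differentiate the identity $\mathbb E[\langle u,X\rangle e^{\langle y,X\rangle-\Lambda(y)}]=\langle u,\nabla\Lambda(y)\rangle$ a total of $k-1$ times at zero. For symmetric $W$ of order $k-1$,
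$$
\langle\kappa_k[u],W\rangle=\operatorname{Cov}(\langle u,X\rangle,P_W)\le\varsigma|u|\cdot(k-1)!\,\varsigma^{k-1}\|W\| .
$$
Take $W=\kappa_k[u]$. $\square$

### Appendix A.4. Random Contraction

**Proof of Lemma 3.** Rescaling $\kappa$ does not affect the event, so assume $B=1$.

*The tensor $T$.* We have $\sum_I|A_Iu|^2=\|\kappa[u]\|^2\le|u|^2$. Summing successively over $I_1,\dots,I_q$ gives $\sum\|A_{I_1}\cdots A_{I_q}\|^2\le d$. Symmetrisation does not increase the norm, so $\|T\|^2\le d\le e^{J/2}$.

Let $A=\kappa(w,\dots,w,\cdot,\cdot)$, a symmetric matrix. Since $q$ is even, Jensen's inequality for its spectral measure gives
$$
T(w^J)=\langle A^qw,w\rangle\ge\langle Aw,w\rangle^q\ge\theta^{kq}\ge\theta^{3J}.
$$

*A favourable shift.* For $t\ge0$, let $\Phi(t)=\langle T,(I+tww^\top)^{\otimes J}T\rangle$. Then $\Phi(0)\le e^{J/2}$. Expanding in an orthonormal basis containing $w$ gives $\Phi(t)\ge(1+t)^J\theta^{6J}$. With $t_1=5\theta^{-6}$, it follows that $\log\Phi(t_1)-\log\Phi(0)\ge J$. Hence some $t\in(0,t_1)$ satisfies $\Phi'(t)\ge J\Phi(t)/t_1$.

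Let $\mathbb P_t$ be the law under which the $g_i$ are independent $\mathcal N(\sqrt t\,w,I)$. Their second moment matrix is $I+tww^\top$. By the symmetry of $T$,
$$
\Phi'(t)=J\,\mathbb E_t\langle v,w\rangle^2,\qquad\Phi(t)=\mathbb E_t|v|^2+t\,\mathbb E_t\langle v,w\rangle^2 .
$$
So $\mathbb E_t\langle v,w\rangle^2$ is positive and at least $\mathbb E_t|v|^2/t_1$.

*Removing the shift.* Let $E=\{\langle v,w\rangle^2>|v|^2/(2t_1)\}$. Its complement contributes at most half of $\mathbb E_t\langle v,w\rangle^2$. Cauchy–Schwarz and (F6) give $\mathbb P_t(E)\ge9^{-J}/4$.

The likelihood ratio $d\mathbb P_t/d\mathbb P_0$ has second moment $e^{(J-1)t}$ under $\mathbb P_0$. A second use of Cauchy–Schwarz gives
$$
\mathbb P_0(E)\ge\mathbb P_t(E)^2e^{-Jt_1}\ge\exp(-CJ\theta^{-6}).
$$
Finally, $(2t_1)^{-1/2}\ge\theta^3/4$. $\square$

### Appendix A.5. The Constraint Search

**Lemma 4 (One step).** *In the setting of Theorem 1, fix $z$ with $|a-z|\ge\delta/2$, and put $w=(a-z)/|a-z|$. With probability at least $\exp(-C\ell^{25})$, lines 2–4 of Algorithm 1 produce a unit vector $v$ with $|\langle v,w\rangle|\ge\rho$.*

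**Proof.** *Step 1: the cap.* Let $b$ be as in (4), and put $t_0=4+2\log(2/\delta^2)\le C\ell$. By (P1), $\mu(\langle w,x\rangle>t_0)\le\delta^2/2$. Combining this with (4), with probability at least $\delta^2/2$ we have
$$
\langle z,x^0\rangle\ge b-\delta-t_0|a-z|. \tag{6}
$$
The random number $\mu(U)$ is the upper tail probability of $\langle z,X\rangle$ at an independent draw. Therefore $\mathbb P(\mu(U)<\delta^2/4)\le\delta^2/4$, including when $z=0$.

With probability at least $\delta^2/4$, both (6) and $\mu(U)\ge\delta^2/4$ hold. Fix such an $x^0$. Let $\nu=\mu(\cdot\mid U)$, which is log-concave, and let $\Sigma=\operatorname{Cov}\nu$.

Since $\nu\le4\delta^{-2}\mu$, (P1) gives, for unit $u$ and $j\ge1$,
$$
(\mathbb E_\nu|\langle u,X\rangle|^j)^{1/j}\le C(\ell+j). \tag{7}
$$
Under $\nu$, almost surely $\langle a,X\rangle\le b$ and $\langle z,X\rangle\ge\langle z,x^0\rangle$. Subtracting and using (6) gives $\langle w,X\rangle\le2+t_0$. By (7),
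$$
\langle w,X\rangle-\mathbb E_\nu\langle w,X\rangle\le C\ell\qquad\nu\text{-almost surely}. \tag{8}
$$
The constants in (7) and (8) do not depend on $C_0$.

*Step 2: few thin directions.* We claim that $\Sigma$ has fewer than $h$ eigenvalues at most $\lambda$. Otherwise, project onto the span of $h$ corresponding eigenvectors. By Markov's inequality, the projection of $\nu$ gives mass at least $1/2$ to a ball of radius $\sqrt{2\lambda h}$. That ball has volume at most $(4\pi e\lambda)^{h/2}$.

By (F1) and (F3), the projection of $\mu$ has density at most $2^{8h}(2h)^{h/2}$. For large $C_0$ it follows that
$$
\delta^2/8\le(2^{19}\pi e\lambda h)^{h/2}\le e^{-h}\le(\delta/d)^3,
$$
which is false.

*Step 3: estimation.* The number of draws in line 3 that lie in $U$ is binomial with mean at least $2N$. It is at least $N$ with probability $0.9$, and the retained points are then independent with law $\nu$.

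Put $V=C(\ell+D)$. By (7) and Hölder's inequality, a monomial of degree $j\le D$ has $L^2(\nu)$ norm at most $V^j$. Let $\zeta=(10(d+1)^D/N)^{1/2}\le1$. By Chebyshev's inequality and a union bound, with probability $0.9$ every empirical moment of degree $j\le D$ has error at most $\zeta V^j$.

An entry of $\kappa_k$ is a sum, over set partitions, of products of moments of total degree $k$. The absolute values of the coefficients sum to at most $k^{2k}$. Hence, for $2\le k\le D$,
$$
\|\hat\kappa_k-\kappa_k\|\le(2\sqrt d\,D^2V)^D\zeta\le\eta^D/2 . \tag{9}
$$
The last inequality holds for large $C_1$, since $D\le C\ell^3$. Assume (9) from now on. In particular $\|\hat\kappa_2-\Sigma\|\le\lambda/8$. Put $\sigma^2=w^\top\Sigma w$.

*Step 4: the case $\sigma^2\le\lambda/8$.* Here $w^\top\hat\kappa_2w\le\lambda/4$ and $\hat\kappa_2\succeq0$. At least half of the squared length of $w$ thus lies on eigenvectors of $\hat\kappa_2$ with eigenvalue at most $\lambda/2$. By Step 2 and Weyl's inequality, there are fewer than $h$ of these. One of them satisfies $|\langle v,w\rangle|\ge(2h)^{-1/2}\ge\rho$. It is chosen with probability at least $1/(Dd)$.

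*Step 5: the case $\sigma^2>\lambda/8$.* By (8), the standardised version of $\langle w,X\rangle$ under $\nu$ is at most $r$. Lemma 1 supplies $k\in\{3,\dots,D\}$ with
$$
|\kappa_k(w^k)|\ge k!\,(\sigma/30r)^k\ge k!\,\eta^k .
$$
By (7), $\|\Sigma\|_{\mathrm{op}}\le C\ell^2$. So (F4) shows that Lemma 2 applies to $\nu$ with the value of $\varsigma$ in (3). Together with (9), this gives
$$
|\hat\kappa_k(w^k)|\ge k!\,\eta^k/2,\qquad\|\hat\kappa_k[u]\|\le2\,k!\,\varsigma^k|u| .
$$
Since $k\ge3$, Lemma 3 applies to $\hat\kappa_k$ with $B=2\,k!\,\varsigma^k$ and $\theta=\eta/(2\varsigma)$. This $k$ is chosen with probability at least $1/D$. The contraction then succeeds with probability at least $\exp(-CJ\theta^{-6})\ge\exp(-C\ell^{25})$, because $J\le C\ell^4$.

Multiplying the probabilities from Steps 1, 3 and either 4 or 5 proves the lemma. $\square$

**Proof of Theorem 1.** Initially $|a-z|=\Delta=1$. Suppose that an iteration begins with $|a-z|\le\Delta$, where $\Delta>\delta$. Write $\Delta'=\Delta\sqrt{1-\rho^2/4}$.

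If $|a-z|\le\Delta'$, the choice $\chi=0$ preserves this bound. Otherwise $|a-z|>\Delta/2>\delta/2$, so Lemma 4 applies. For a successful $v$ and the correct sign $\chi$, the new squared error is at most
$$
\Delta^2-\rho\Delta\cdot\frac{\rho\Delta}2+\frac{\rho^2\Delta^2}4=\Delta'^2 .
$$
Thus, conditionally on the past, the inequality $|a-z|\le\Delta$ survives an iteration with probability at least $\frac13\exp(-C\ell^{25})$. After at most $C\ell^{22}$ iterations, $\Delta\le\delta$. $\square$

### Appendix A.6. Recovery of the Region

**Proof of Theorem 2.** Work in standard position, which holds with probability $0.99$. Call constraint $j$ *active* if $\mu(\langle a_j,x\rangle\ge b_j-\delta)\ge\delta^2$.

Take $M=\lceil\exp(C\ell^{47})\log(100m)\rceil$, with $C$ as in Theorem 1. With probability $0.99$, every active $j$ has some $z_j\in\mathcal L$ with $|z_j-a_j|\le\delta$. Define
$$
K^\sharp=Q\cap\bigcap_{j\text{ active}}H_{z_j}\supseteq\widehat K .
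$$

*Little is excluded.* By (P1), $\mu(Q^c)\le\varepsilon_1/10$. By exchangeability, a further decision lies in $Q\setminus H_z$ with probability at most $1/(n_1+1)$, for each $z$. Take $n_1=\lceil1000M/\varepsilon_1\rceil$. Markov's inequality then gives $\mu(Q\setminus\widehat K)\le\varepsilon_1/10$ with probability $0.99$.

*Little is added.* Put $t_j=2\delta R$ for active $j$ and $t_j=R$ otherwise. Every $x\in K^\sharp$ satisfies $\langle a_j,x\rangle\le b_j+t_j$ for all $j$. For active $j$, this follows because $|\langle z_j-a_j,\cdot\rangle|\le\delta R$ on $Q$ and the sampled decisions are feasible. For the others, it follows from $|x|\le R$ and $b_j>0$, which holds by (P3).

Let
$$
G(u)=\omega\{x:\langle a_j,x\rangle\le b_j+ut_j\text{ for all }j\}.
$$
This function is log-concave by (F1), with $G(0)=1$ and $\omega(K^\sharp)\le G(1)$.

At $u=-\delta/R$, an active constraint is tightened by $2\delta^2$, which removes mass at most $3\delta^2$ by (P2). An inactive one is tightened by $\delta$, which removes less than $\delta^2$. Hence $G(-\delta/R)\ge1-3m\delta^2$. Concavity of $\log G$ gives
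$$
\log G(1)\le-\frac R\delta\log(1-3m\delta^2)\le4m\delta R=\frac{\varepsilon_1}{10}.
$$

With probability at least $0.97$, we therefore have
$$
\widehat K\subseteq K^\sharp,\qquad\mu(\widehat K)\ge1-\varepsilon_1/5,\qquad\omega(K^\sharp)\le1+\varepsilon_1/5. \tag{10}
$$
It follows that $\omega(K\triangle\widehat K)=1+\omega(\widehat K)-2\mu(\widehat K)\le\varepsilon_1$. The resources are counted in Section 6. $\square$

### Appendix A.7. Recovery of the Linear Programme

**Proof of Theorem 3.** Assume standard position and (10). By (F5), $\beta^\top S\beta\le d$, so $|\beta|\le\sqrt{2d}$.

For measurable $A\subseteq Q$ and $|u|\le s$, a change of variables gives $\omega((1+u)A)=(1+u)^d\int_Ae^{-u\langle\beta,x\rangle}d\omega$. By the choice of $s$,
$$
e^{-1}\omega(A)\le\omega((1+u)A)\le e\,\omega(A). \tag{11}
$$
Both $R$ and $1/s$ are at most $Cd\log(d/\varepsilon_1)$. Choosing the constant in $\varepsilon_1=(\varepsilon/d)^{10}/C$ large enough therefore makes $\varepsilon_1R^2/s^3$ an arbitrarily small constant multiple of $\varepsilon$. This justifies the smallness conditions used below.

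*Pruning.* Let $\tilde\mu$ be the law of $(1+s)X$. For $A\subseteq Q$, (11) shows that $\tilde\mu(A)$ and $\omega(A\cap(1+s)K)$ agree within a factor $e$.

At most $m$ halfspaces from the list cut $Q$ down to $K^\sharp$. Each greedy round therefore multiplies any excess of the remaining empirical mass over that of $K^\sharp$ by at most $1-1/m$. After $m'$ rounds the excess is at most $\varepsilon_1$.

There are at most $(M+1)^{m'}$ intersections of $Q$ with at most $m'$ listed halfspaces. Take $n_2=\lceil C\varepsilon_1^{-2}m'\log(M+1)\rceil$. By Hoeffding's inequality, with probability $0.99$ all their empirical masses are accurate to $\varepsilon_1$. Then $\tilde\mu(\widetilde K)\le\tilde\mu(K^\sharp)+3\varepsilon_1$.

Both sets contain $\widehat K$, and (10) gives $\omega(K^\sharp\setminus\widehat K)\le2\varepsilon_1/5$. Consequently $\tilde\mu(\widetilde K\setminus\widehat K)\le5\varepsilon_1$.

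The function $F(t)=\omega(\widetilde K\cap tK)$, $t>0$, is log-concave by (F1). The preceding bounds give
$$
1-\varepsilon_1/5\le F(1)\le1,\qquad F(1+s)\le1+15\varepsilon_1 .
$$
By (P3), $K$ contains the ball of radius $1/10$ about the origin, so $Q\subseteq10R\,K$. Concavity yields
$$
\omega(\widetilde K)=F(10R)\le\exp(160\,\varepsilon_1R/s).
$$
Therefore
$$
\omega(K\triangle\widetilde K)\le\varepsilon_2:=C\varepsilon_1R/s\le\min(\varepsilon/10,\ s/60). \tag{12}
$$

Integrability of $e^{-\langle\beta,x\rangle}$ prevents $K$ from containing a line, so $m\ge d$. Hence $\widetilde K$ has at most $2d+m'\le Cm\log(d/\varepsilon)$ constraints.

*The objective.* The function $\phi$ is 1-Lipschitz, vanishes outside $\widetilde K$, and is at most $R$. Integration by parts gives
$$
\int(\nabla\phi-\beta\phi)\,d\omega=0 .
$$
The integrand has norm at most $1+\sqrt{2d}\,R\le1/s$. By (12), $|\mathbb E_\mu[\nabla\phi-\beta\phi]|\le\varepsilon_2/s$.

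Every halfspace defining $\widetilde K$ has $\mu$-mass at least $0.9$. By (P3), $\widetilde K$ also contains the ball of radius $1/10$. So $\phi\ge s/10$ on $(1-s)(K\cap\widetilde K)$. This set lies in $K$ and has mass at least $1/3$ by (11). Thus $\mathbb E_\mu\phi\ge s/30$.

Take $n_3=\lceil C(s\varepsilon_2)^{-2}\rceil$. By Chebyshev's inequality, with probability $0.99$ the sample means of $\phi$ and $\nabla\phi-\beta\phi$ are within $\varepsilon_2$ of their expectations. Then
$$
|\hat\beta-\beta|\le\frac{2\varepsilon_2/s}{s/60}=\frac{120\,\varepsilon_2}{s^2}\le\frac{\varepsilon}{10R}.
$$
Since $S\preceq2I$, this gives $\|\hat\beta-\beta\|_S\le\varepsilon$.

*Total variation.* By (12), $d_{\mathrm{TV}}(\mu_{K,\beta},\mu_{\widetilde K,\beta})\le\varepsilon/10$. On $\widetilde K$, the ratio of the densities of $\mu_{\widetilde K,\hat\beta}$ and $\mu_{\widetilde K,\beta}$ lies between $e^{-\varepsilon/5}$ and $e^{\varepsilon/5}$. Their distance is thus at most $\varepsilon/5$.

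All the events used hold together with probability at least $0.95$. $\square$

### Appendix A.8. The Statistical Query Bound

**Proof of Proposition 1.** We use the hidden direction method of Diakonikolas, Kane and Stewart [32]. Let $\varphi$ be the standard normal density. Choose $b>1$ with $\int_b^\infty\varphi=3/d$, and put $n=\lfloor\log d/(2\log\log d)\rfloor$.

*A masked constraint.* Equip polynomials of degree at most $n$ with the inner product $\langle p,P\rangle_*=\int_{-1}^1pP\,(1-x^2)^3dx$. The absolute values of the coefficients of $P$ sum to at most $C^n\|P\|_*$, as one sees by expanding in Legendre polynomials on $[-1/2,1/2]$.

Let $p$ represent the functional $P\mapsto\int_b^\infty P\varphi$ in this inner product. By Cauchy–Schwarz,
$$
\|p\|_*\le C^n\int_b^\infty x^n\varphi\le(C\sqrt n)^nd^{-1/2}.
$$
Hence $\psi=p\,(1-x^2)_+^3$ has $C^2$ norm at most $(C\sqrt n)^nd^{-1/2}$, which tends to zero.

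For large $d$, the function $\varphi+\psi$ is therefore positive and log-concave. Moreover $g=(\varphi+\psi)\mathbf 1_{x\le b}$ is a probability density with the same first $n$ moments as $\varphi$, and $\int(g/\varphi-1)^2\varphi\le1$.

*The instances.* Let $\gamma$ denote the standard Gaussian law on $\mathbb R^d$ and its density. The null instance has $e^{-f}=\gamma$ and no constraint. For a unit vector $u$, the alternative has
$$
e^{-f(x)}=\gamma(x)\big(1+(\psi/\varphi)(\langle u,x\rangle)\big),\qquad K=\{\langle u,x\rangle\le b\},
$$
and we call its decision law $\mu_u$. Both instances satisfy Assumption 1.

A correct output has $\gamma(\widehat K^c)\le1/d$ under the null. Under an alternative it has $\gamma(\widehat K^c)\ge2/d$, because $\omega=\gamma$ outside $K$. No output is correct for both.

*Indistinguishability.* The function $y_u=d\mu_u/d\gamma-1$ is a combination of the $\mathsf H_i(\langle u,x\rangle)$ with $i>n$, and has norm at most one in $L^2(\gamma)$. Thus $|\langle y_u,y_{u'}\rangle|\le|\langle u,u'\rangle|^n$.

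For $u,u'$ independent and uniform on the sphere, the operator $\mathbb E_u[y_u\otimes y_u]$ has Hilbert–Schmidt norm at most
$$
(\mathbb E\langle u,u'\rangle^{2n})^{1/2}\le(2n/d)^{n/2}.
$$
By Markov's inequality, a fixed query has expectations under $\mu_u$ and $\gamma$ that differ by more than $1/L$ with probability at most $L^2(2n/d)^{n/2}$ over $u$.

Fix the algorithm's randomness, and consider the queries it makes when given exact Gaussian answers. For $L\le d^{n/10}$, a union bound shows that all these answers are also admissible for $\mu_u$, except with probability $o(1)$. The success probabilities under the null and under a random alternative then sum to at most $1+o(1)$. They cannot both be $0.9$. $\square$
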